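# Reveal-or-Obscure for Networks: Tight Bounds for Differentially Private Sampling of Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study differentially private (DP) sampling when the data form a network. Given an $n$-vertex graph drawn from an unknown graphon, the task is to output an $m$-vertex graph whose law is within total variation distance $\alpha$ of a fresh sample. For arbitrary graphons, we prove that the sampling complexity is $\Theta(m2^m/(\alpha\epsilon))$ under node privacy and $\Theta(m2^m/\sqrt{\alpha\epsilon})$ under edge privacy. Both bounds are attained by a vertex-wise form of the reveal-or-obscure sampler of Tasnim et al. [1]. We then give a data-specific sampler that is $(\epsilon,\delta)$-node-private on every input and runs in expected polynomial time. On graphs of fixed VC dimension $d\ge2$, it needs $m^{d+1}/(\alpha\epsilon)$ vertices up to logarithmic factors, which is optimal. Finally, we show that a hereditary graph class has polynomial sampling complexity if its VC dimension is bounded, and exponential complexity otherwise. All lower bounds assume $\epsilon\le1$, small $\alpha$, large $m$, and $\delta$ at most a small constant times $m/n$ (node privacy) or $(m/n)^2$ (edge privacy).

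## I. Introduction

Contact patterns, friendships and financial transactions are sensitive data that describe relations between people. A synthetic network with the law of a genuine sample could stand in for such data, since every test or estimator would behave on it as it does on a real sample of the same size.

Differential privacy (DP) [2] limits what a release can disclose about one person, and DP sampling [3] asks how much data a faithful release requires. For independent records on $k$ letters, Tasnim, Gilani, Sankar and Kosut [1] analyze reveal-or-obscure (ROO), which outputs either a real record or a uniformly random letter. The same sampler appears in [4]. They also propose a data-specific variant, DS-ROO, without a utility bound, and they leave richer classes of distributions for future work.

We determine how large a faithful private sample of a network can be. There are $2^{\binom m2}$ graphs on $m$ vertices, so a method that perturbs a histogram faces an enormous alphabet. ROO needs no histogram, and we show that it can be applied to one vertex at a time. The role of the alphabet size is then played by the number of ways in which *one* vertex can attach to the rest of the sample. This number is at most $2^{m-1}$, and in many graphs only polynomially many attachments occur.

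**Main Contributions.** The lower bounds below hold for $\epsilon\le1$, small $\alpha$ and large $m$. They also require $\delta$ to be a small constant fraction of the value at which plain subsampling becomes private.

- We determine the sampling complexity of arbitrary graphons up to constant factors, under both node and edge privacy (Theorems 1 and 2). For fixed $\alpha$ and $\epsilon$, the largest faithful private sample has $\log_2n-\log_2\log_2n+O(1)$ vertices under either notion.
- We give a data-specific sampler that is node-private on every graph and runs in expected polynomial time (Theorems 3 and 4). Its error depends only on the number of attachments that occur in the input. It is given no model for the graph.
- For graphs of fixed VC dimension $d\ge2$, we show that the node-private sampling complexity is $m^{d+1}/(\alpha\epsilon)$, up to factors polylogarithmic in $m$ and $1/(\alpha\epsilon\delta)$ (Theorem 5).
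- We prove a dichotomy for hereditary graph classes. The sampling complexity is polynomial in $m$ if the VC dimension is bounded, and exponential otherwise (Theorem 6).

**Related Work.** Raskhodnikova et al. [3] introduced DP sampling and proved the bound $\Theta(k/(\alpha\epsilon))$ for $k$ letters. Later work treats several outputs [4], Gaussian and product distributions [5], and all learnable classes [6]. These papers assume independent records. Our node-privacy lower bound adapts the hard instance of [3], in which a random half of the rare letters is absent. The added difficulty is that vertices carry no labels, so rare vertices must be recognized from the edges alone.

Private synthetic graphs are usually required to preserve chosen statistics, such as cuts [7]. Closer to our setting is graphon estimation under node privacy [8], [9], [10]. Those algorithms fit a block model, in exponential time [8], [9] or in polynomial time for a constant number of blocks [10]. Sampling from the fitted model is effective when the graphon is close to having few blocks, an assumption that Theorem 1 does not need. For bounded VC dimension, combining [8] with the regularity lemma of [11] can be expected to give an exponential-time sampler with $n=m^{O(d)}$. Theorem 5 gives the exact exponent, in expected polynomial time.

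Our second sampler draws on several known ideas: sampling combined with blending into a crowd [12], testing before release [13], repetition with a random stopping time [14], and mixing with the uniform law to obtain pure DP [15]. To our knowledge, its random-walk test and the analysis of that test are new.

## II. Problem Setup

Let $\mathcal G_n$ be the set of simple graphs on $[n]=\{1,\dots,n\}$, and let $n\ge m\ge2$. Let $V_j$ be the set of $j$-tuples of distinct elements of $[n]$. For $G\in\mathcal G_n$ and $v\in V_j$, the graph $G[v]\in\mathcal G_j$ joins $i$ and $i'$ when $v_i$ and $v_{i'}$ are adjacent in $G$. The *empirical distribution* $\hat P_{G,j}$ is the law of $G[v]$ for uniform $v\in V_j$. We write $y-J$ for the graph $y$ with the vertices in $J$ deleted and the others renumbered in order.

A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. It generates a graph with law $P_{W,n}$ as follows: draw $x_1,\dots,x_n$ uniformly and independently, then join each pair $i,i'$ independently with probability $W(x_i,x_{i'})$. A graphon has *$k$ blocks* if $[0,1]$ can be partitioned into at most $k$ parts so that $W$ is constant on each product of two parts.

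**Definition 1 (Accuracy of Sampling).** A randomized algorithm $\mathcal A:\mathcal G_n\to\mathcal G_m$ is *$\alpha$-accurate* on $W$ if the law $Q$ of $\mathcal A(G)$, with $G\sim P_{W,n}$, satisfies $d_{TV}(Q,P_{W,m})\le\alpha$.

Our upper bounds control the error on each individual input,
$$\mathrm{err}(G)=d_{TV}\big(\mathcal A(G),\hat P_{G,m}\big).$$
Since $\mathbb E\hat P_{G,m}=P_{W,m}$, convexity gives $d_{TV}(Q,P_{W,m})\le\mathbb E\,\mathrm{err}(G)$.

Two graphs are *node neighbors* if they differ only in pairs that contain one particular vertex. They are *edge neighbors* if they differ in one pair.

**Definition 2 (Differential Privacy [2], [16]).** An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-DP* if, for all neighbors $G,G'$ and all $E\subseteq\mathcal G_m$,
$$\Pr\{\mathcal A(G)\in E\}\le e^\epsilon\Pr\{\mathcal A(G')\in E\}+\delta .$$
When $\delta=0$, we call it $\epsilon$-DP.

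Throughout, **$r=1$ denotes node privacy and $r=2$ denotes edge privacy.** Thus $r$ is the number of specific vertices that a tuple must contain to be affected by the change. If $G$ and $G'$ are joined by a chain of $t$ neighbor steps, iterating the definition gives
$$\Pr\{\mathcal A(G)\in E\}\le e^{t\epsilon}\big(\Pr\{\mathcal A(G')\in E\}+t\delta\big).\tag{1}$$

Releasing $G[v]$ for uniform $v$ has zero error and is $(0,(m/n)^r)$-DP, so only smaller values of $\delta$ are of interest. For $\delta=0$ and fixed $\alpha,\epsilon$, there are two simple baselines. Applying ROO to the graphs induced on disjoint groups of $m$ vertices needs $n=2^{\Theta(m^2)}$. Applying randomized response to each pair in $G[v]$ needs $n=2^{O(m\log m)}$.

## III. Vertex-Wise Reveal-or-Obscure (V-ROO)

Algorithm 1 reveals the graph on some real vertices and completes it with artificial ones. Define
$$\beta_j=\frac{j2^{j-1}}{n-j+1},\qquad b_j=\begin{cases}\beta_j,&r=1,\\ \beta_j\beta_{j-1},&r=2.\end{cases}$$
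Let $(p_j)$ be the probability distribution on the nonnegative integers among $m,m-r,m-2r,\dots$ that satisfies
$$p_{j-r}=\frac{b_j}{e^\epsilon-1}\,p_j\qquad(j\ge r).\tag{2}$$

**Algorithm 1:** Vertex-wise ROO (V-ROO)

**Input:** Graph $G\in\mathcal G_n$, output size $m$, privacy budget $\epsilon$, $r\in\{1,2\}$

**Output:** Graph $y\in\mathcal G_m$

1. Draw $j$ with probability $p_j$.
2. Draw $v$ uniformly from $V_j$ and set $y=G[v]$.
3. Repeat $m-j$ times: insert a new vertex into $y$ at a uniformly random position, and join it to each existing vertex independently with probability $1/2$.
4. **Return** $y$.

For a single record with $k$ possible values, the analogue of $\beta_1$ is $k/n$. Equation (2) then gives exactly the obscuring probability of ROO in [1].

**Theorem 1.** *For every $\epsilon>0$ and $r\in\{1,2\}$, Algorithm 1 is $\epsilon$-DP. It satisfies $\mathrm{err}(G)\le\alpha$ for every $G\in\mathcal G_n$, and hence is $\alpha$-accurate on every graphon, whenever*
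$$n\ge m+\frac{m2^{m-1}}{\big(\alpha(e^\epsilon-1)\big)^{1/r}}.$$

Algorithm 1 reads at most $\binom m2$ entries of its input. The next theorem shows that, for $\epsilon\le1$, reading the whole graph improves the worst case by at most a constant factor.

**Theorem 2.** *There are absolute constants $c>0$ and $m_0$ with the following property. Let $r\in\{1,2\}$, $m\ge m_0$, $4m^3\le k\le2^m$, $0<\epsilon\le1$, $0<\alpha\le c$ and $\delta\le c(m/n)^r$. If an $(\epsilon,\delta)$-DP sampler is $\alpha$-accurate on all $\{0,1\}$-valued graphons with $k$ blocks, then*
$$n\ge\frac{c\,mk}{(\alpha\epsilon)^{1/r}}.$$

The proofs are in Appendices A and B. Taking $k=2^m$ shows that, in this parameter range, the sampling complexity of arbitrary graphons is
$$\Theta\!\left(\frac{m2^m}{\alpha\epsilon}\right)\text{ under node privacy},\qquad\Theta\!\left(\frac{m2^m}{\sqrt{\alpha\epsilon}}\right)\text{ under edge privacy}.$$
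For fixed $\alpha$ and $\epsilon$, protecting all of a person's edges therefore costs only a constant factor more than protecting one edge. In both cases the largest feasible $m$ is $\log_2n-\log_2\log_2n+O(1)$.

## IV. Data-Specific Reveal-or-Obscure (Crowd-ROO)

V-ROO pays for all $2^{m-1}$ attachments, including those that never occur. The *trace* of a vertex on a tuple is the set of its neighbors in that tuple. Let $k_G$ be the expected number of distinct traces that the other vertices of $G$ leave on a uniformly random tuple in $V_{m-1}$. We will replace $2^{m-1}$ by $k_G$.

For $v\in V_m$ and $i\in[m]$, the *crowd* $C_i(v)$ is the set of vertices that can occupy position $i$ of $v$, keeping the entries distinct, without changing $G[v]$. It contains $v_i$. Crowd sizes play the part of the letter counts in DS-ROO. However, rewiring one sampled vertex can change the crowds at the other positions arbitrarily, so the sensitivity argument of [1] is unavailable.

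We instead test whether the sampled vertices can be replaced again and again. Fix a positive integer $a$. A *step at position $i$* selects a uniformly random element from the union of $C_i(v)$ and $a$ dummy tokens. If the element is a vertex, it takes position $i$. If it is a dummy, the walk *dies*. A *sweep* consists of steps at positions $1,\dots,m$, in that order. The induced graph stays the same for as long as the walk lives.

**Algorithm 2:** Crowd-ROO

**Input:** Graph $G\in\mathcal G_n$, output size $m$, parameters $\alpha,\epsilon,\delta\in(0,1]$

**Output:** Graph $y\in\mathcal G_m$

1. Set $q=\alpha/2$, $L=\lceil\ln(48/(\alpha\epsilon\delta))\rceil$ and $a=\lceil4(L+6)/\epsilon\rceil$.
2. With probability $q$, **return** a uniformly random element of $\mathcal G_m$.
3. Draw $v$ uniformly from $V_m$.
4. For each $\ell\in[L]$, run a $\mathrm{Poisson}(1)$ number of walks of $\ell$ sweeps from $v$, all independently.
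5. If no walk dies, **return** $G[v]$. Otherwise go to step 2.

Only the returned graph is released.

**Theorem 3.** *Algorithm 2 is $(\epsilon,\delta)$-node-DP. If it is run with $\delta\le2^{-\binom m2}$, it is $\epsilon$-node-DP.*

The full proof is in Appendix C.

*Proof Sketch:* Fix a vertex $u$. At each step, death is at least $a$ times as likely as the selection of $u$. A walk of any length therefore selects $u$ with probability at most $1/a$. It follows that tuples avoiding $u$ pass the test with nearly the same probability however $u$ is wired.

Now consider a tuple that contains $u$. By Jensen's inequality, one sweep reduces its expected probability of passing by at most a factor $e$, apart from an additive term $e^{-L}$. The reversed sweep arrives at a tuple containing $u$ with probability at most $1/a$. So, apart from the additive term, tuples containing $u$ supply at most an $e/a$ fraction of the probability of any set of outputs. ∎

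### A. Utility of Crowd-ROO

**Theorem 4.** *On every $G\in\mathcal G_n$, Algorithm 2 runs in expected time $O(nm^2L^2/\alpha)$ and satisfies*
$$\mathrm{err}(G)\le\frac\alpha2+\frac{aL^2\,m\,k_G}{n-m+1}.$$
*In particular, it has error at most $\alpha$ on all graphs with $k_G\le k$, for some*
$$n=O\!\left(\frac{mk}{\alpha\epsilon}\ln^3\frac{48}{\alpha\epsilon\delta}\right).\tag{3}$$

A graph drawn from a $\{0,1\}$-valued graphon with $k$ blocks has $k_G\le k$. Hence (3) is optimal, up to the logarithmic factor, throughout the range of Theorem 2.

Geometric graphs have few traces. In an interval graph, a trace is determined by the positions of two endpoints among $2(m-1)$ others, so $k_G=O(m^2)$. If points in a fixed space $\mathbb R^D$ are joined when they lie within a given distance, a trace is determined by a face of an arrangement of $m-1$ spheres, so $k_G=O(m^D)$. Neither bound depends on how the points are distributed, and the algorithm never sees the geometry.

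The *VC dimension* of $G$ is the largest size of a vertex set $U$ that is *shattered*, meaning that every subset of $U$ is the intersection of $U$ with the neighborhood of some vertex. A *graphon of a class $\mathcal H$* is one whose samples lie in $\mathcal H$ almost surely.

**Theorem 5.** *Fix $d\ge2$, and consider the graphons of the class of graphs with VC dimension at most $d$.*

*(a) Algorithm 2 is $\alpha$-accurate on all of them with $n=O\big(\frac{m^{d+1}}{\alpha\epsilon}\ln^3\frac{48}{\alpha\epsilon\delta}\big)$.*

*(b) Let $\epsilon\le1$, $\alpha\le c$ and $\delta\le cm/n$, and let $m$ be large in terms of $d$. Every $(\epsilon,\delta)$-node-DP sampler that is $\alpha$-accurate on all of them has $n=\Omega_d\big(\frac{m^{d+1}}{\alpha\epsilon\ln^dm}\big)$.*

A class is *hereditary* if it is closed under isomorphism and under taking induced subgraphs.

**Theorem 6.** *Let $\mathcal H$ be hereditary, and fix $0<\epsilon\le1$ and $0<\alpha\le c$.*

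*(a) If all graphs in $\mathcal H$ have VC dimension at most $d$, there is an $\epsilon$-node-DP sampler, with expected polynomial running time, that is $\alpha$-accurate on the graphons of $\mathcal H$ with $n=O(m^{d+7})$.*

*(b) Suppose the VC dimension is unbounded on $\mathcal H$. Let $m\ge m_0$, $r\in\{1,2\}$ and $\delta\le c(m/n)^r$. Every $(\epsilon,\delta)$-DP sampler that is $\alpha$-accurate on the graphons of $\mathcal H$ has $n\ge c\,2^{m/4}$.*

The dividing line is thus the same for pure node privacy and for approximate edge privacy. Theorem 4 is proved in Appendix C, and Theorems 5 and 6 in Appendix D.

## V. Conclusion

In the parameter range of our lower bounds, a network with no structural guarantee supports a faithful private sample of only logarithmic size, and a vertex-wise form of ROO attains that size. Among hereditary classes, polynomial size is possible exactly when the VC dimension is bounded. One efficient sampler achieves this for all such classes.

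Two limitations remain. Crowd-ROO gains nothing when edges are noisy, as for $W\equiv1/2$, because nearly all traces then differ. Also, small induced samples of very sparse networks are almost empty, so such networks call for a different sampling model.

## Appendix

### A. Proof of Theorem 1

Let $U$ denote one insertion in step 3. For a distribution $\nu$ on $\mathcal G_{j-1}$ and $y\in\mathcal G_j$,
$$(U\nu)(y)=\frac1{j2^{j-1}}\sum_{i=1}^j\nu(y-\{i\}).\tag{4}$$
The output law on input $G$ is $Q_G=\sum_jp_jU^{m-j}\hat P_{G,j}$.

**Privacy Analysis.** Let $G,G'$ be neighbors. We claim that, pointwise,
$$\hat P_{G',j}\le\hat P_{G,j}+b_j\,U^r\hat P_{G,j-r}\qquad(j\ge r).\tag{5}$$
Let $N_G(y)$ be the number of tuples that induce $y$ in $G$.

For $r=1$, suppose the graphs differ at $u$. A tuple avoiding $u$ induces the same graph in both. A tuple with $v_i=u$ that induces $y$ in $G'$ is determined by its other entries, and these induce $y-\{i\}$ in $G$. Hence
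$$N_{G'}(y)\le N_G(y)+\sum_iN_G(y-\{i\}).$$
Dividing by $|V_j|=(n-j+1)|V_{j-1}|$ and using (4) gives (5).

For $r=2$, only tuples containing both ends of the changed pair are affected. Summing over the ordered positions of the two ends gives
$$N_{G'}(y)\le N_G(y)+\sum_{i\ne i'}N_G(y-\{i,i'\}).$$
Dividing by $|V_j|=(n-j+1)(n-j+2)|V_{j-2}|$ and using (4) twice gives (5).

For $j<r$, the law $\hat P_{G,j}$ does not depend on $G$. Since $U$ preserves pointwise inequalities, (5) and (2) give
$$Q_{G'}\le Q_G+(e^\epsilon-1)\sum_{j\ge r}p_{j-r}U^{m-j+r}\hat P_{G,j-r}\le e^\epsilon Q_G .$$

**Utility Analysis.** When $j=m$, the output has law $\hat P_{G,m}$. The numbers $\beta_j$ increase with $j$, so
$$\mathrm{err}(G)\le1-p_m=\sum_{j\ge r}\frac{b_jp_j}{e^\epsilon-1}\le\frac{\beta_m^r}{e^\epsilon-1}.$$
This is at most $\alpha$ for the stated $n$. ∎

### B. Proof of Theorem 2

Set $\eta=e^{-210}$ and $c=\eta^3$. We have not tried to optimize these constants.

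A *template* consists of disjoint finite sets $B$ of *common types* and $R$ of *rare types*, together with a symmetric $0/1$ matrix $H$ indexed by $B\cup R$. For a sequence $\tau$ of types, the graph $H[\tau]$ joins distinct positions $i,i'$ when $H(\tau_i,\tau_{i'})=1$.

When $r=2$, the set $R$ is split into halves $R_1,R_2$, and the entries $Z_{st}=H(s,t)$ with $s\in R_1$ and $t\in R_2$ are left *free*. A choice of the free entries and of a distribution $\mu$ on the types defines a *graphon of the template*. Its samples are the graphs $H[\tau]$, where the entries of $\tau$ are i.i.d. from $\mu$.

**Definition 3.** A template is *$r$-decodable* if there is a map, the *decoder*, that sends each $y\in\mathcal G_m$ either to $\bot$ or to $r$ positions labeled with rare types, such that for every choice of the free entries:

- **(D1)** If $\tau$ has fewer than $r$ rare entries, the decoder sends $H[\tau]$ to $\bot$.
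- **(D2)** For at least a $1-\eta$ fraction of the length-$m$ sequences $\tau$ with exactly $r$ rare entries, the decoder recovers their positions and types from $H[\tau]$.

**Lemma 1.** *Take an $r$-decodable template with $K$ rare types. Let $\epsilon\le1$, $\alpha\le c$ and $\delta\le c(m/n)^r$. If an $(\epsilon,\delta)$-DP sampler is $\alpha$-accurate on all graphons of the template, then $n>mK(\eta/(\alpha\epsilon))^{1/r}$.*

**Lemma 2.** *Let $m$ be sufficiently large, let $r\in\{1,2\}$, and let $K\ge4/\eta$ be even.*

*(a) If $K\le\eta2^{m-5}$, there is an $r$-decodable template with $2m^3$ common types and $K$ rare types.*

*(b) If $K\le\eta2^{m/4-5}$, this template can be chosen to generate only bipartite graphs. The same holds for complements of bipartite graphs, and for split graphs (graphs whose vertices can be partitioned into a clique and an independent set).*

Both lemmas are proved in Appendix E. Let $K$ be the largest even integer not exceeding $\eta k/32$. For large $m$, we have $\max\{4/\eta,\eta k/64\}\le K\le\eta2^{m-5}$ and $2m^3+K\le k$. Lemma 2(a) gives a template whose graphons are $\{0,1\}$-valued with $k$ blocks. Lemma 1 then gives the theorem. ∎

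### C. Proofs of Theorems 3 and 4

Let $S_i$ be the substochastic matrix on $V_m$ that describes a step at position $i$. Thus $S_i(v,v')=1/(|C_i(v)|+a)$ if $v$ and $v'$ agree outside position $i$ and $G[v]=G[v']$, and $S_i(v,v')=0$ otherwise. In the first case $C_i(v)=C_i(v')$, so $S_i$ is symmetric. A sweep has matrix $S=S_1\cdots S_m$. Its transpose $S^{\mathsf T}=S_m\cdots S_1$ describes a sweep in reverse order.

Let $h^G_\ell(v)$ be the probability that a walk from $v$ survives $\ell$ sweeps. The number of deaths in step 4 is Poisson, so $v$ passes the test with probability
$$\phi_G(v)=\exp\Big(-\sum_{\ell=1}^L\big(1-h^G_\ell(v)\big)\Big).$$
Define measures on $\mathcal G_m$ by
$$\nu_G(E)=\frac1{|V_m|}\sum_{v:\,G[v]\in E}\phi_G(v),\qquad M_G=q\,\mathrm{Unif}+(1-q)\nu_G .$$
The rounds of the algorithm are independent, so its output law is $M_G/|M_G|$, where $|M_G|\in[q,1]$ is the total mass.

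**Lemma 3.** *Fix a vertex $u$.*

*(a) A walk with any start and any fixed order of positions selects $u$ with probability at most $1/a$.*

*(b) If $G$ and $G'$ differ only at $u$, and $u\notin v$, then $|h^G_\ell(v)-h^{G'}_\ell(v)|\le1/a$ for all $\ell$.*

*Proof:* (a) At each step of a live walk, the conditional probability of selecting $u$ is at most $1/a$ times that of dying. Sum over the steps, and note that the walk dies at most once.

(b) Couple the two walks as follows. At each step, draw a fresh uniformly random order of all vertices and dummies. Each walk selects the first element that is a dummy or lies in its crowd.

While the walks are at the same tuple and this tuple avoids $u$, their crowds agree outside $u$. Call this common part $C$, and consider the first element among $C$, $u$ and the dummies. If it lies in $C$, both walks select it. If it is a dummy, both die. The walks can separate only if it is $u$, which is $1/a$ times as likely as its being a dummy. Summing over the steps as in (a) shows that this happens with probability at most $1/a$. ∎

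**Privacy Analysis.** Let $G,G'$ differ only at $u$, and fix $E\subseteq\mathcal G_m$. Write $\nu_G(E)=\nu^{\rm out}+\nu^{\rm in}$, where the two terms collect the tuples that avoid $u$ and those that contain $u$.

If $u\notin v$, then $G[v]=G'[v]$, and Lemma 3(b) gives $\phi_G(v)\le e^{L/a}\phi_{G'}(v)$. Hence
$$\nu^{\rm out}\le e^{L/a}\nu_{G'}(E).\tag{6}$$

To bound $\nu^{\rm in}$ we work in $G$ only. Give the dead state the values $h_\ell=0$ and $\phi=e^{-L}$. If $X$ is the state after one sweep from $v$, then $\mathbb Eh_\ell(X)=h_{\ell+1}(v)$. Jensen's inequality gives
$$(S\phi)(v)+e^{-L}\ge\mathbb E\phi(X)\ge\exp\Big(-\sum_{\ell=2}^{L+1}\big(1-h_\ell(v)\big)\Big)\ge e^{-1}\phi(v).$$
Sum this over the tuples $v$ that contain $u$ and have $G[v]\in E$. A sweep preserves the induced graph, so
$$\nu^{\rm in}\le\frac e{|V_m|}\sum_{v':\,G[v']\in E}\phi(v')\sum_{v\ni u}S^{\mathsf T}(v',v)+e^{1-L}.$$
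The inner sum is the probability that a reverse sweep from $v'$ survives and ends at a tuple containing $u$. Every entry of the final tuple was selected during that sweep, so Lemma 3(a) bounds this probability by $1/a$. Therefore
$$\nu^{\rm in}\le\frac ea\,\nu_G(E)+e^{1-L}.\tag{7}$$

Since $a\ge28$, we have $(1-e/a)^{-1}\le\min\{2,e^{6/a}\}$. Adding (6) and (7) and rearranging gives
$$\nu_G(E)\le e^{(L+6)/a}\nu_{G'}(E)+6e^{-L}.$$
By the choice of $L$ and $a$,
$$M_G(E)\le e^{\epsilon/4}M_{G'}(E)+q\epsilon\delta/4.\tag{8}$$

Apply (8) with $E=\mathcal G_m$ and the two graphs exchanged. As $|M_G|\ge q$, this gives $|M_{G'}|\le(e^{\epsilon/4}+\epsilon/4)|M_G|\le e^{\epsilon/2}|M_G|$. Dividing (8) by $|M_G|$ now yields
$$\frac{M_G(E)}{|M_G|}\le e^{3\epsilon/4}\frac{M_{G'}(E)}{|M_{G'}|}+\delta,$$
which proves $(\epsilon,\delta)$-DP.

If $\delta\le2^{-\binom m2}$, then $M_{G'}(y)\ge q\delta$ for each graph $y$. In that case (8) gives $M_G(y)\le e^{\epsilon/2}M_{G'}(y)$, and normalizing gives $\epsilon$-DP. ∎

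**Utility Analysis.** Both the output law and $\hat P_{G,m}$ dominate $(1-q)\nu_G$. Hence, for uniform $v\in V_m$,
$$\mathrm{err}(G)\le q+1-|\nu_G|\le q+\sum_{\ell=1}^L\mathbb E\big[1-h_\ell(v)\big].$$

Each $S_i$ is symmetric and substochastic. So if a walk starts from a uniform tuple, then at every later step it occupies each tuple with probability at most $1/|V_m|$. Its probability of dying at a given step at position $i$ is therefore at most $a\,\mathbb E[1/|C_i(v)|]$.

Condition on the entries of $v$ other than $v_i$. The remaining $n-m+1$ vertices are partitioned according to their traces, $v_i$ is uniform among them, and $C_i(v)$ is the part containing $v_i$. Each part contributes $1/(n-m+1)$ to the conditional expectation of $1/|C_i(v)|$. Thus
$$\mathbb E\frac1{|C_i(v)|}=\frac{k_G}{n-m+1}.$$
A walk of $\ell$ sweeps has $\ell m$ steps, and $\sum_{\ell\le L}\ell\le L^2$. This proves the error bound. Equation (3) follows because $aL^2=O(L^3/\epsilon)$.

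A crowd can be computed in time $O(nm)$. A round has $O(mL^2)$ steps in expectation, and the expected number of rounds is at most $1/q$. This gives the running time. ∎

### D. Proofs of Theorems 5 and 6

**Upper Bounds.** By the Sauer–Shelah lemma [17], a set system of VC dimension at most $d$ leaves at most $\sum_{i\le d}\binom{m-1}i\le m^d$ traces on $m-1$ points. So $k_G\le m^d$, and (3) gives Theorem 5(a). Taking $\delta=2^{-\binom m2}$ makes the algorithm $\epsilon$-DP by Theorem 3, with $L=O(m^2)$. This gives Theorem 6(a).

**Proof of Theorem 5(b).** Let the common types form a path on $D=\lfloor m/(3\ln m)\rfloor$ vertices. The rare types are the $d$-subsets of the first $\lfloor D/2\rfloor$ path vertices, excluding any that is the neighborhood of a path vertex. Each rare type is adjacent to its $d$ elements. All other entries of $H$, including the diagonal, are zero. The number of rare types is
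$$K\ge\binom{\lfloor D/2\rfloor}d-D=\Omega_d\big((m/\ln m)^d\big).$$

We first check the VC dimension. Let $U$ be shattered in a generated graph. Vertices of the same type lie in the same neighborhoods, so the types in $U$ are distinct. If $U$ contains a rare vertex, that vertex belongs to $2^{|U|-1}$ different traces, while its neighbors have only $d$ types. Then $2^{|U|-1}\le d$, so $|U|\le d$. If $U$ contains only common types, some vertex is adjacent to all of $U$, so $|U|\le\max\{2,d\}=d$.

We next show that the template is $1$-decodable. Group the vertices of $y$ by their neighborhoods. The decoder returns $\bot$ unless there are exactly $D+1$ groups, which gives (D1).

Now let $\tau$ be uniform among the sequences with one rare entry. Except with probability at most $Dm(1-1/D)^{m-2}=o(1)$, every common type occurs at least twice. Distinct types have distinct rows on $B$, so the groups are then exactly the types present, and the rare vertex forms the only group of size one. The other groups form a path. Exactly one of its two orientations places the neighbors of the rare vertex in the first half. This identifies the rare type and gives (D2) for large $m$. Lemma 1 completes the proof. ∎

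**Proof of Theorem 6(b).** We use the following known result: a hereditary class of unbounded VC dimension contains all bipartite graphs, or all complements of bipartite graphs, or all split graphs ([18]; see also [11]). The statement in [18] uses closed neighborhoods. This makes no difference, because any half of a large shattered set $U$ is shattered by vertices outside $U$.

Apply Lemma 2(b) to the family contained in $\mathcal H$, with the largest admissible $K$. For large $m$, we have $K\ge\eta2^{m/4-6}$. All graphons of the template are graphons of $\mathcal H$, so Lemma 1 gives $n>K\ge c\,2^{m/4}$. ∎

### E. Additional Proofs

*Proof of Lemma 1:* Set
$$\rho=(\alpha/\eta)^{1/r}\le\eta,\qquad w=\frac\rho{mK},\qquad\lambda=nw .$$
The claim is equivalent to $\epsilon\lambda^r>1$, so suppose that $\epsilon\lambda^r\le1$.

We choose the weights of the rare types at random and spread the remaining mass uniformly over $B$. In both cases below, $\mu(R)\le2\rho/m$, so $\mu(B)^m\ge1-2\rho\ge3/4$. Let $\xi$ be the sequence of the $n$ input types, $N_s$ the number of its entries equal to $s$, and $Y$ the sampler's output.

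**Node privacy.** Give each rare type $s$ the weight $w\theta_s$, where the $\theta_s$ are independent fair bits. Call a graph *right* if the decoder names a type $s$ with $\theta_s=1$, and *wrong* if it names a type with $\theta_s=0$.

Consider a true $m$-vertex sample. A type sequence whose only rare entry is $s$ has probability $\rho\theta_s\mu(B)^{m-1}$ times its probability under the uniform law in (D2). Two or more rare entries occur with probability at most $\rho^2$. Averaged over $\theta$, the true sample is therefore right with probability at least $\rho/4$, and wrong with probability at most $\eta\rho+\rho^2\le2\eta\rho$. Since $\alpha=\eta\rho$, accuracy gives
$$\Pr\{Y\text{ right}\}\ge(1/4-\eta)\rho,\qquad\Pr\{Y\text{ wrong}\}\le3\eta\rho.\tag{9}$$

Fix $s$ and all bits other than $\theta_s$. Let $\mu_1$ and $\mu_0$ be the type distributions for $\theta_s=1$ and $\theta_s=0$. Let $f(\xi)$ be the probability that $Y$ names $s$ when the input is $H[\xi]$. Draw $\xi\sim\mu_1^n$, and obtain $\xi'$ by replacing each entry equal to $s$ with an independent uniform common type. By (1),
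$$f(\xi)\le e^{\epsilon N_s}\big(f(\xi')+N_s\delta\big).$$
Since $e^\epsilon-1\le2\epsilon$ and $\mu_0(B)\ge1/2$, every sequence $x$ satisfies
$$\mathbb E\big[e^{\epsilon N_s}\mathbf 1\{\xi'=x\}\big]=\prod_{i=1}^n\Big(\mu_0(x_i)+(e^\epsilon-1)\frac{w\mathbf 1\{x_i\in B\}}{|B|}\Big)\le(1+4\epsilon w)^n\mu_0^n(x)\le e^4\mu_0^n(x).$$
Also,
$$\mathbb E[N_se^{\epsilon N_s}]=\lambda e^\epsilon\big(1+w(e^\epsilon-1)\big)^{n-1}\le e^3\lambda .$$
Hence $\mathbb E_{\mu_1^n}f\le e^4\,\mathbb E_{\mu_0^n}f+e^3\lambda\delta$. Average over the other bits and sum over $s$. Since $K\lambda\delta=\rho n\delta/m\le\eta\rho$, we get
$$\Pr\{Y\text{ right}\}\le e^4\Pr\{Y\text{ wrong}\}+e^3\eta\rho .$$
This contradicts (9).

**Edge privacy.** Make each rare type *light* (weight $w$) or *heavy* (weight $2w$) by a fair coin. Let the free entries $Z_{st}$ be fair bits, with all choices independent. A graph *names* the pair $(s,t)\in R_1\times R_2$ if the decoder returns two positions with these types. It is then *right* if the adjacency of the two positions equals $Z_{st}$, and *wrong* otherwise.

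In a true sample, a type sequence with exactly two rare entries has between $\rho^2/8$ and $2\rho^2$ times its probability under the uniform law in (D2). Half of these sequences have one entry in each of $R_1$ and $R_2$. Two or more rare entries occur with probability at most $2\rho^2$, and three or more with probability at most $2\rho^3$. Using (D1), (D2) and $\alpha=\eta\rho^2$, we obtain
$$\Pr\{Y\text{ is right and names two light types}\}\ge(2^{-7}-\eta)\rho^2,\tag{10}$$
$$\Pr\{Y\text{ names a pair}\}\le3\rho^2,\qquad\Pr\{Y\text{ wrong}\}\le5\eta\rho^2.\tag{11}$$

The random weights prevent the sampler from relying on types that happen to be frequent in its input. Changing $s$ from light to heavy multiplies the probability of $\xi$ by at least
$$2^{N_s}(1-2w)^n\ge2^{N_s-4\lambda},$$
and it does not change the law of $Y$ given $\xi$ and $Z$. With $\Lambda=4\lambda+10$, it follows that
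$$\Pr\{Y\text{ names a pair containing }s,\ s\text{ light},\ N_s>\Lambda\}\le2^{-10}\Pr\{Y\text{ names a pair containing }s\}.$$
By (11), the right sides sum over $s$ to at most $6\cdot2^{-10}\rho^2$. Subtracting this from (10) gives
$$\Pr\{Y\text{ is right and names a pair }(s,t)\text{ with }N_s,N_t\le\Lambda\}\ge(2^{-9}-\eta)\rho^2.\tag{12}$$

Now fix $(s,t)$. Condition on the weights, on a sequence $\xi$ with $N_s,N_t\le\Lambda$, and on all free entries other than $Z_{st}$. The bit $Z_{st}$ is still fair. Flipping it changes $N_sN_t$ pairs of the input, and $\epsilon N_sN_t\le\epsilon\Lambda^2\le196$. The flip also exchanges right and wrong among the graphs that name $(s,t)$. By (1), under this conditioning,
$$\Pr\{Y\text{ names }(s,t),\text{ right}\}\le e^{196}\big(\Pr\{Y\text{ names }(s,t),\text{ wrong}\}+N_sN_t\delta\big).$$
Remove the conditioning and sum over $(s,t)$. We have
$$\delta\sum_{s,t}\mathbb E[N_sN_t]\le\delta(n\rho/m)^2\le\eta\rho^2 .$$
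So (11) and (12) give $2^{-9}-\eta\le6e^{196}\eta$, which is false. ∎

The next lemma is a variant of the classical argument that random graphs have no symmetries [19].

**Lemma 4.** *Let $H$ be a random symmetric $0/1$ matrix indexed by a finite set $T$. Suppose its diagonal is constant and its entries above the diagonal are independent, each being a fair bit or a constant. Let $X\subseteq T$ have at most $m$ elements, each of which has fair entries with at least $g$ others in $X$. Call a map $\sigma:X\to T$ an impostor if it is not the inclusion and $H(\sigma x,\sigma x')=H(x,x')$ for all distinct $x,x'\in X$. Then an impostor exists with probability at most*
$$\sum_{j\ge1}\big(m|T|\,2^{-(g-1)/4}\big)^j .$$

*Proof:* At most $(m|T|)^j$ maps move exactly $j$ points. Fix one of them. At least $jg/2$ fair pairs $f\subseteq X$ contain a moved point. At most $j/2$ of these satisfy $\sigma f=f$, since $\sigma$ must then exchange the two points of $f$. An impostor therefore satisfies at least $j(g-1)/2$ equations $H(f)=H(\sigma f)$ in which $f$ is fair and $\sigma f\ne f$.

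Draw an arrow from $f$ to $\sigma f$ for each such equation. Out-degrees are at most one, so the directed cycles are disjoint, and each has length at least two. Deleting one arrow from each cycle leaves at least half of the arrows and no cycle. We can then expose the entries so that, for each remaining arrow, $H(\sigma f)$ is exposed before $H(f)$. Each remaining equation holds with conditional probability $1/2$. The map is thus an impostor with probability at most $2^{-j(g-1)/4}$, and a union bound finishes the proof. ∎

*Proof of Lemma 2:* Split each of $B$ and $R$ evenly between two *sides*. When $r=2$, the two sides of $R$ are $R_1$ and $R_2$.

For (a), let the entry between two distinct types be a fair bit whenever at least one of them is common. All other entries that are not free equal $0$.

For (b), fix $z_1,z_2\in\{0,1\}$, and let all entries within side $i$, including the diagonal, equal $z_i$. An entry across the sides is a fair bit if at least one of the two types is common, and is otherwise free or $0$. The choices $(0,0)$, $(1,1)$ and $(0,1)$ for $(z_1,z_2)$ give the three families. In both constructions the fair bits are independent.

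Call a set $J$ of positions of $y$ *removable* if $y-J=H[\sigma]$ for some sequence $\sigma$ of common types. The decoder returns $\bot$ unless the smallest removable set has size exactly $r$. In that case it picks such a $J$ and $\sigma$. It labels each $i\in J$ with a rare type whose row of $H$, read along $\sigma$, matches the adjacencies of $i$ outside $J$. If there is no such type, it returns $\bot$. The decoder does not use the free entries, and (D1) holds because the set of rare positions is always removable.

For (D2), let $\tau$ be uniform among the sequences with exactly $r$ rare entries. Except with probability $1/K+o(1)$ as $m\to\infty$, its entries are distinct and it has at least $m/4$ common entries on each side. Fix such a $\tau$, and consider the randomness of $H$.

Let $T$ consist of $B$ and the rare entries of $\tau$. For each of the at most $m^2$ sets $J$ with $|J|\le r$, apply Lemma 4 with $g=m/4-2$ to the set $X$ of entries of $\tau$ outside $J$. If $T$ contains a free entry, do this for both of its values. Since $|T|\le2m^3+2$, with probability $1-o(1)$ there is no impostor in any of these cases.

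On that event, whenever $|J|\le r$ and $H[\tau]-J=H[\sigma]$ for a sequence $\sigma$ of common types, $\sigma$ agrees with $\tau$ outside $J$. So $J$ is exactly the set of rare positions, and the decoder finds the true common types.

It remains to bound the chance that an incorrect rare type matches. The rows of two distinct rare types agree along the common entries of $\tau$ with probability at most $2^{-(m-2)}$ in (a), and at most $2^{-m/4}$ in (b). A union bound over at most $2K$ comparisons gives at most $\eta/4$ in both cases.

Thus, over random $H$ and $\tau$, decoding fails for some value of the free entries with probability at most $1/K+\eta/4+o(1)$. This is at most $\eta$ for large $m$, so some fixed $H$ satisfies (D2). ∎
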